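\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\K}{\mathcal{K}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\O}{\mathcal{O}}

\title{A Short Proof of Universality and Acceleration for AcceleGrad}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Levy, Yurtsever and
Cevher that AcceleGrad, with one choice of parameters, has error
\textbf{(i)} $\O(1/T^2)$ on smooth convex objectives,
\textbf{(ii)} $\O(\sqrt{\log T/T})$ on Lipschitz convex objectives, and
\textbf{(iii)} $\O(\sqrt{\log T/T})$ under noisy gradients.
The proof consists of two telescoping sums and one elementary integral.

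Applied at the query points, the same two sums show that AcceleGrad is an
optimistic online method. This gives a second, somewhat longer proof, which
removes the logarithmic factors from all three guarantees.
\end{abstract}

\section{Introduction}

The accelerated method of \citet{nes83} minimizes a $\beta$-smooth convex
function at the rate $\O(1/T^2)$, provided that its learning rate is tuned to
$\beta$. \citet{lyc18} showed that the tuning can be left to a rule in the style
of AdaGrad \citep{dhs11}. Their method, AcceleGrad, is \emph{universal}: it
accelerates when the objective is smooth, and it still converges when the
objective is non-smooth or the gradients are noisy.

The difficulty in the analysis is that the learning rate $\eta_t$ may be far
larger than $1/\beta$. The original proof derives a one-step inequality from
proximal optimality conditions and decomposes the error into three sums. It then
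splits time at the last round with $\eta_t\ge 1/(2\beta)$, and controls the
pieces by three summation inequalities, each proved by induction. The non-smooth
case takes another one-step inequality and a dyadic decomposition of time.

In this work we analyze the same algorithm, with the same weights, learning rate
and output, without these devices. We make the following contributions.
\begin{itemize}
\item We prove the accelerated rate, which is the main theorem of
\citet[Thm.~3.1]{lyc18}, from first principles and with explicit constants.
\item We obtain their non-smooth and stochastic guarantees (their Thms.~3.2
and~4.1) by adding a slack term to one line of that proof.
\item We show that all the logarithmic factors can be removed, and that on smooth
objectives with gradient variance $\sigma^2$ the error is
$\O(1/T^2+\sigma/\sqrt T)$.
\end{itemize}

The simplification comes from leaving the regret unevaluated. Let $u_t$ be the
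weighted gradient of round $t$. The online part of the method costs at most
$\frac58\eta_t\|u_t\|^2$ in that round, including the price of changing the
learning rate. The gradient step gains $\eta_t\|u_t\|^2$, less a curvature term.
If we subtract \emph{before} summing, what remains is at most a lower Riemann sum
of one fixed function, which vanishes beyond a point independent of $T$.

Section~\ref{sec:setting} recalls the method. Sections~\ref{sec:offline}
and~\ref{sec:stoch} contain the short proof, for exact and noisy gradients
respectively. Section~\ref{sec:nolog}, on which they do not depend, removes the
logarithms.

\paragraph{Related Work:}
The closest argument, and the shortest earlier one that we know, is due to
\citet[Sec.~4.2]{cut19}. We follow him in combining convexity, a gradient step
and a regret bound, a scheme that goes back to the linear coupling of
\citet{ao17}. He treats a variant of AcceleGrad, and uses the AdaGrad regret
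bound together with square-root and logarithmic summation lemmas. His smooth rate
is $\O(\log T/T^2)$, so it does not imply the main theorem. Our proof has fewer
ingredients and does not lose the factor $\log T$.

That the gradient step outweighs the distance terms is already central to
\citet{lyc18}; see also \citet{env21} and \citet{wy26} for related constrained
and composite methods. Lemma~\ref{lem:regret} is the calculation of
\citet{zin03}, with the growth of $1/\eta_t$ charged round by round as in
\citet{rkwac24,rjs24}. Lemma~\ref{lem:avg} is the weight calculation of
\citet{lyc18}, which we reprove. Comparing AdaGrad sums with integrals is standard
\citep{ora19}. Treating a Lipschitz function as smooth up to a slack is an idea of
\citet{dgn14} and \citet{nes15}.

Section~\ref{sec:nolog} builds on optimistic online learning
\citep{chi12,rs13} and its link with acceleration \citep{wa18,cut19,yzz25}. In
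particular, we take from \citet{jrgs20} the idea of cancelling an optimistic
regret bound against the negative terms produced by averaging. Logarithm-free
universal rates are known for other algorithms, whose learning rates accumulate
gradient \emph{differences} \citep{klbc19,jrgs20,rjs24}. We are not aware of such
rates for AcceleGrad, which accumulates the gradients themselves. The analysis in
the recent preprint \emph{AcceleGrad\#: Adaptive Geometry-Aware Acceleration}
(arXiv:2612.45328) was not available to us and is not covered by this comparison.

\section{Setting and Preliminaries}\label{sec:setting}

Let $f:\reals^d\to\reals$ be convex, and let $\K$ be a compact convex set of
diameter $D>0$ that contains a global minimizer of $f$. These assumptions hold
throughout. Where $f$ is not differentiable, $\nabla f$ denotes a subgradient.

\begin{definition}
The function $f$ is $\beta$-smooth if
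$f(x+h)\le f(x)+\nabla f(x)\cdot h+\frac\beta2\|h\|^2$ for all $x,h\in\reals^d$.
\end{definition}

\paragraph{The AcceleGrad Algorithm:}
Fix $G>0$ and $x_0=y_0=z_0\in\K$. For $t=0,\dots,T-1$, let
$\alpha_t=\max\{1,(t+1)/4\}$ and $\tau_t=1/\alpha_t$, and compute
\begin{align*}
x_{t+1}&=\tau_tz_t+(1-\tau_t)y_t, &
g_t&=\nabla f(x_{t+1}),\qquad u_t=\alpha_tg_t,\\
z_{t+1}&=\Pi_\K(z_t-\eta_tu_t), &
y_{t+1}&=x_{t+1}-\eta_tg_t.
\end{align*}
Here $\Pi_\K$ is the Euclidean projection, and the learning rate is given by
\[
\eta_t=\frac{2D}{S_t},\qquad S_t=\sqrt{S_{t-1}^2+\|u_t\|^2},\qquad S_{-1}=G.
\]
The output is $\bar y_T=\frac1A\sum_t\alpha_ty_{t+1}$, where
$A=\sum_t\alpha_t\ge T^2/8$.

\paragraph{Notation:}
Sums over $t$ run from $0$ to $T-1$. We write $a_+=\max\{a,0\}$,
$\log_+a=(\log a)_+$ and $c_t=\alpha_t^2-\alpha_t$. The algorithm commutes with
translations and ignores additive constants. In all proofs we therefore take the
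minimizer to be $0\in\K$, with $f(0)=0$. Then $f\ge0$ and $\|z_t\|\le D$.

\section{Offline Setting}\label{sec:offline}

We first state the two guarantees for exact gradients.

\begin{theorem}\label{thm:main}
If $f$ is $\beta$-smooth, then for every $G>0$ and $T\ge1$,
\[
f(\bar y_T)-\min_{x\in\reals^d}f(x)\le
\frac{4DG+64\beta D^2\log_+(3\beta D/G)}{T^2}.
\]
\end{theorem}

\noindent\textbf{Remark:}
This gives the original form $\O\big((DG+\beta D^2\log(\beta D/G))/T^2\big)$ for
every value of $r=\beta D/G$. Indeed $1+r\log r\ge\max\{r,\frac12\}$, and hence
$4+64r\log_+(3r)\le200(1+r\log r)$.

\begin{theorem}\label{thm:nonsmooth}
If $f$ is $G$-Lipschitz, then for every $T\ge1$,
\[
f(\bar y_T)-\min_{x\in\reals^d}f(x)\le100\,GD\sqrt{\log(3T^{3/2})/T}.
\]
\end{theorem}

Theorem~\ref{thm:nonsmooth} is the noiseless case of Theorem~\ref{thm:stoch}, and
is proved with it.

\subsection{Analysis of the Smooth Case}

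We begin with the two telescoping sums. Neither involves smoothness.

\begin{lemma}\label{lem:avg}
For any points $p_0,\dots,p_T$, the average
$\bar p_T=\frac1A\sum_t\alpha_tp_{t+1}$ satisfies
\[
\frac{T^2}{16}f(\bar p_T)\le\sum_t\big(\alpha_t^2f(p_{t+1})-c_tf(p_t)\big).
\]
\end{lemma}
\begin{proof}
We have $c_0=0$ and
$c_{t+1}\le(\alpha_t+\frac14)(\alpha_t-\frac34)\le\alpha_t^2-\frac12\alpha_t$.
As $f\ge0$, the sum is at least $\frac12\sum_t\alpha_tf(p_{t+1})$, which is at
least $\frac A2f(\bar p_T)$ by convexity.
\end{proof}

\begin{lemma}\label{lem:regret}
Whatever the vectors $g_t$ are,
$\;\sum_tu_t\cdot z_t\le\frac14DG+\frac58\sum_t\eta_t\|u_t\|^2$.
\end{lemma}
\begin{proof}
Since $0\in\K$, we have $\|z_{t+1}\|^2\le\|z_t-\eta_tu_t\|^2$. Expand this, and
then use $S_t\le S_{t-1}+\|u_t\|^2/S_t$ and $\|z_t\|\le D$:
\begin{align*}
u_t\cdot z_t
&\le\frac{S_t\|z_t\|^2-S_t\|z_{t+1}\|^2}{4D}+\frac12\eta_t\|u_t\|^2\\
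&\le\frac{S_{t-1}\|z_t\|^2-S_t\|z_{t+1}\|^2}{4D}
 +\Big(\frac18+\frac12\Big)\eta_t\|u_t\|^2.
\end{align*}
The first term telescopes to at most $G\|z_0\|^2/(4D)\le DG/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{(a) One round:}
Since $x_{t+1}-\tau_tz_t=(1-\tau_t)y_t$, convexity gives
$f(x_{t+1})-\tau_tg_t\cdot z_t\le f((1-\tau_t)y_t)\le(1-\tau_t)f(y_t)$. That is,
\begin{equation}\label{eq:convex}
\alpha_t^2f(x_{t+1})-c_tf(y_t)\le u_t\cdot z_t.
\end{equation}
Since $y_{t+1}=x_{t+1}-\eta_tg_t$, smoothness gives
\begin{equation}\label{eq:descent}
\alpha_t^2f(y_{t+1})-\alpha_t^2f(x_{t+1})
\le\Big(\frac\beta2\eta_t^2-\eta_t\Big)\|u_t\|^2.
\end{equation}

\noindent\textbf{(b) Final Bound:}
Add \eqref{eq:convex} and \eqref{eq:descent}, sum over $t$, and apply the two
lemmas:
\begin{equation}\label{eq:sum}
\frac{T^2}{16}f(\bar y_T)\le\frac{DG}4+
\underbrace{\sum_t\Big(\frac\beta2\eta_t^2-\frac38\eta_t\Big)\|u_t\|^2}_{(*)}.
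\end{equation}
The coefficient of $\|u_t\|^2=S_t^2-S_{t-1}^2$ is at most $\psi(S_t)$, where
$\psi(s)=\frac Ds\big(\frac{2\beta D}s-\frac34\big)_+$. This function is
non-increasing, is at most $2\beta D^2/s^2$, and vanishes for $s\ge3\beta D$.
Hence
\begin{equation}\label{eq:int}
(*)\le\sum_t\psi(S_t)(S_t^2-S_{t-1}^2)\le\int_G^\infty2s\,\psi(s)\,ds
\le4\beta D^2\log_+\frac{3\beta D}G.
\end{equation}
Substituting this into \eqref{eq:sum} proves the theorem.
\end{proof}

\noindent\textbf{Remark:}
\citet{lyc18} also allow $G=0$ for smooth $f$. Assume $g_0\ne0$, as otherwise
$x_0$ is optimal. The term $t=0$ of $(*)$ is at most $2\beta D^2$, and for the
other terms the integral starts at $S_0=\|g_0\|$. The error is thus at most
$32\beta D^2\big(1+2\log_+(3\beta D/\|g_0\|)\big)/T^2$.

\section{Stochastic Setting}\label{sec:stoch}

\textbf{Setup:}
The algorithm now receives a random vector $g_t$, from which it forms $u_t$, $S_t$
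and $\eta_t$ as before. We call the feedback \emph{unbiased} if
$\hat g_t:=\E[g_t\mid g_0,\dots,g_{t-1}]$ is a subgradient of $f$ at $x_{t+1}$.

\begin{theorem}\label{thm:stoch}
If $f$ is $G$-Lipschitz and the feedback is unbiased with $\|g_t\|\le G$, then for
every $T\ge1$,
\[
\E[f(\bar y_T)]-\min_{x\in\reals^d}f(x)\le100\,GD\sqrt{\log(3T^{3/2})/T}.
\]
\end{theorem}
\begin{proof}
Inequality \eqref{eq:convex} holds with $\alpha_t\hat g_t$ in place of $u_t$. As
$z_t$ is determined by $g_0,\dots,g_{t-1}$, it holds as written in expectation.
Inequality \eqref{eq:descent} holds for \emph{every} $\beta>0$ up to a slack,
because
\[
\alpha_t^2\big(f(y_{t+1})-f(x_{t+1})\big)+\eta_t\|u_t\|^2
\le2G\alpha_t\eta_t\|u_t\|
\le\frac\beta2\eta_t^2\|u_t\|^2+\frac{2G^2\alpha_t^2}\beta.
\]
The two lemmas and \eqref{eq:int} hold on every sample path, and
$\sum_t\alpha_t^2\le T^3$. Therefore
\[
\frac{T^2}{16}\E[f(\bar y_T)]\le
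\frac{DG}4+4\beta D^2\log_+\frac{3\beta D}G+\frac{2G^2T^3}\beta.
\]
Put $\ell=\log(3T^{3/2})\ge1$ and $\beta=GT^{3/2}/(D\sqrt\ell)$. The right-hand
side is then at most $(\frac14+4+2)DGT^{3/2}\sqrt\ell$.
\end{proof}

All three of the original theorems on AcceleGrad are now proved.

\section{Removing the Logarithms}\label{sec:nolog}

The logarithms enter through \eqref{eq:descent}, where we pay for each gradient
step that overshoots. We can avoid this by never evaluating $f$ at the points
$y_t$. The resulting proof does not compare $\eta_t$ with $1/\beta$ at all.

\begin{theorem}\label{thm:nolog}
The following bounds hold with absolute constants.
\begin{enumerate}
\item[(i)] If $f$ is $\beta$-smooth and the feedback is unbiased with
$\E\|g_t-\hat g_t\|^2\le\sigma^2$, then
\[
\E[f(\bar y_T)]-\min_{x\in\reals^d}f(x)\le
\O\Big(\frac{DG+\beta D^2}{T^2}+\frac{\sigma D}{\sqrt T}\Big).
\]
\item[(ii)] Under the assumptions of Theorem~\ref{thm:stoch}, the expected error
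is $\O(GD/\sqrt T)$.
\end{enumerate}
\end{theorem}

Set $m_0=0$ and $w_0=z_0$. For $t\ge1$, set $m_t=(\alpha_t-1)g_{t-1}$ and
$w_t=z_t-\eta_{t-1}m_t$. Eliminating $y_t$ from the algorithm gives
\begin{equation}\label{eq:opt}
x_{t+1}=\tau_tw_t+(1-\tau_t)x_t.
\end{equation}
So the queries are running averages of the points $w_t$, and $w_t$ is an
optimistic step that uses $m_t$ as a guess for $u_t$. Let $v_t=u_t-m_t$ be the
error of this guess. Write $V_t=(\sum_{s\le t}\|v_s\|^2)^{1/2}$, $V_{-1}=0$ and
$V=V_{T-1}$. Since $\|m_t\|\le\|u_{t-1}\|$, the triangle inequality gives
\begin{equation}\label{eq:V}
V_t\le2\Big(\sum_{s\le t}\alpha_s^2\|g_s\|^2\Big)^{1/2}\le2S_t.
\end{equation}
The regret adapts to $V$, although the learning rate is not built from it.

\begin{lemma}\label{lem:opt}
Whatever the vectors $g_t$ are, $\;\sum_tu_t\cdot w_t\le\frac14DG+16DV$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:regret}, the sum is at most $\frac14DG+\sum_tR_t$, where
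$R_t=\frac58\eta_t\|u_t\|^2-\eta_{t-1}u_t\cdot m_t$. We claim that
$R_t\le2\eta_t\|v_t\|^2$. If $u_t\cdot m_t\ge0$, then $\eta_{t-1}\ge\eta_t$ gives
\[
R_t\le\eta_t\big(u_t\cdot v_t-\tfrac38\|u_t\|^2\big)\le\tfrac23\eta_t\|v_t\|^2.
\]
Otherwise $\|u_t\|^2+\|m_t\|^2\le\|v_t\|^2$. As $\|m_t\|\le S_{t-1}$, we get
\[
\eta_{t-1}^2\|m_t\|^2
=\eta_t^2\Big(1+\frac{\|u_t\|^2}{S_{t-1}^2}\Big)\|m_t\|^2\le\eta_t^2\|v_t\|^2,
\]
so each of the two terms of $R_t$ is at most $\eta_t\|v_t\|^2$. This proves the
claim. By \eqref{eq:V},
\[
2\eta_t\|v_t\|^2=\frac{4D}{S_t}(V_t+V_{t-1})(V_t-V_{t-1})\le16D(V_t-V_{t-1}),
\]
which telescopes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nolog}]
Let $\hat u_t,\hat v_t,\hat V$ be formed from the $\hat g_t$ in the same way as
$u_t,v_t,V$ are formed from the $g_t$. The point $w_t$ is determined by
$g_0,\dots,g_{t-1}$ and has norm at most $3D$, so
$\E[\hat u_t\cdot w_t]=\E[u_t\cdot w_t]$.

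\medskip\noindent\textbf{(a) One round:}
By \eqref{eq:opt}, every $h\in\reals^d$ satisfies
$x_{t+1}+\tau_t(h-w_t)=(1-\tau_t)(x_t+\tau_th)+\tau_t(\tau_th)$. In case (i), use
convexity and then smoothness at $x_t$ and at $0$:
\begin{align*}
f(x_{t+1})+\tau_t\hat g_t\cdot(h-w_t)
&\le(1-\tau_t)f(x_t+\tau_th)+\tau_tf(\tau_th)\\
&\le(1-\tau_t)\big(f(x_t)+\tau_t\nabla f(x_t)\cdot h\big)
 +\tfrac\beta2\tau_t^2\|h\|^2.
\end{align*}
Here $\nabla f(x_t)=\hat g_{t-1}$ for $t\ge1$, and $1-\tau_0=0$. Multiplying by
$\alpha_t^2$ and choosing $h=\hat v_t/\beta$ gives
\begin{equation}\label{eq:x}
\alpha_t^2f(x_{t+1})-c_tf(x_t)\le\hat u_t\cdot w_t-\frac{\|\hat v_t\|^2}{2\beta}.
\end{equation}
In case (ii), the convexity step with $h=0$ gives \eqref{eq:x} without its last
term.

\medskip\noindent\textbf{(b) Bounding the error at
$\bar x_T=\frac1A\sum_t\alpha_tx_{t+1}$:}
In case (i), Lemmas~\ref{lem:avg} and~\ref{lem:opt} give
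\[
\frac{T^2}{16}\E[f(\bar x_T)]\le
\frac{DG}4+\E\Big[16DV-\frac{\hat V^2}{2\beta}\Big].
\]
The triangle inequality and the first inequality of \eqref{eq:V}, applied to the
vectors $g_t-\hat g_t$, give
$V\le\hat V+2(\sum_t\alpha_t^2\|g_t-\hat g_t\|^2)^{1/2}$. Hence
$\E V\le\E\hat V+2\sigma T^{3/2}$. Since
$16D\hat V-\hat V^2/(2\beta)\le128\beta D^2$,
\[
\frac{T^2}{16}\E[f(\bar x_T)]\le\frac{DG}4+128\beta D^2+32\sigma DT^{3/2}.
\]
In case (ii), \eqref{eq:V} gives $V\le2GT^{3/2}$, so the same lemmas bound the
left-hand side by $\frac14DG+32GDT^{3/2}$.

\medskip\noindent\textbf{(c) Final Bound:}
Let $e=\bar y_T-\bar x_T=-\frac1A\sum_t\eta_tu_t$. Since $\eta_t\|u_t\|\le2D$, we
have $\|e\|\le16D/T$. In case (ii) this gives
$f(\bar y_T)\le f(\bar x_T)+16GD/T$. In case (i), $f\ge0$ and smoothness give
\[
f(\bar y_T)\le f(\bar x_T+e)+f(\bar x_T-e)\le2f(\bar x_T)+256\beta D^2/T^2.
\]
Both bounds now follow from (b).
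\end{proof}

\section{Conclusion and Future Work}

The guarantees of AcceleGrad follow from two telescoping sums and one integral,
and their logarithmic factors come from the analysis rather than from the method.
Both of our proofs use that $\K$ contains a global minimizer and that $D$ is
known. It would be interesting to find equally short arguments for methods that
need neither assumption.

\begin{thebibliography}{99}\small

\bibitem[Allen-Zhu and Orecchia(2017)]{ao17}
Z.~Allen-Zhu and L.~Orecchia. Linear coupling: An ultimate unification of
gradient and mirror descent. \emph{ITCS}, 2017.

\bibitem[Chiang et~al.(2012)]{chi12}
C.-K. Chiang, T.~Yang, C.-J. Lee, M.~Mahdavi, C.-J. Lu, R.~Jin, and S.~Zhu.
Online optimization with gradual variations. \emph{COLT}, 2012.

\bibitem[Cutkosky(2019)]{cut19}
A.~Cutkosky. Anytime online-to-batch, optimism and acceleration. \emph{ICML},
2019. arXiv:1903.00974.

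\bibitem[Devolder et~al.(2014)]{dgn14}
O.~Devolder, F.~Glineur, and Yu.~Nesterov. First-order methods of smooth convex
optimization with inexact oracle. \emph{Mathematical Programming}, 146, 2014.

\bibitem[Duchi et~al.(2011)]{dhs11}
J.~Duchi, E.~Hazan, and Y.~Singer. Adaptive subgradient methods for online
learning and stochastic optimization. \emph{JMLR}, 12, 2011.

\bibitem[Ene et~al.(2021)]{env21}
A.~Ene, H.~L. Nguyen, and A.~Vladu. Adaptive gradient methods for constrained
convex optimization and variational inequalities. \emph{AAAI}, 2021.
arXiv:2007.08840.

\bibitem[Joulani et~al.(2020)]{jrgs20}
P.~Joulani, A.~Raj, A.~Gy\"orgy, and C.~Szepesv\'ari. A simpler approach to
accelerated optimization: Iterative averaging meets optimism. \emph{ICML}, 2020.

\bibitem[Kavis et~al.(2019)]{klbc19}
A.~Kavis, K.~Y. Levy, F.~Bach, and V.~Cevher. UniXGrad: A universal, adaptive
algorithm with optimal guarantees for constrained optimization. \emph{NeurIPS},
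2019.

\bibitem[Levy et~al.(2018)]{lyc18}
K.~Y. Levy, A.~Yurtsever, and V.~Cevher. Online adaptive methods, universality
and acceleration. \emph{NeurIPS}, 2018. arXiv:1809.02864.

\bibitem[Nesterov(1983)]{nes83}
Yu.~Nesterov. A method of solving a convex programming problem with convergence
rate $O(1/k^2)$. \emph{Soviet Mathematics Doklady}, 27, 1983.

\bibitem[Nesterov(2015)]{nes15}
Yu.~Nesterov. Universal gradient methods for convex optimization problems.
\emph{Mathematical Programming}, 152, 2015.

\bibitem[Orabona(2019)]{ora19}
F.~Orabona. A modern introduction to online learning. arXiv:1912.13213, 2019.

\bibitem[Rakhlin and Sridharan(2013)]{rs13}
A.~Rakhlin and K.~Sridharan. Online learning with predictable sequences.
\emph{COLT}, 2013.

\bibitem[Rodomanov et~al.(2024a)]{rkwac24}
A.~Rodomanov, A.~Kavis, Y.~Wu, K.~Antonakopoulos, and V.~Cevher. Universal
gradient methods for stochastic convex optimization. arXiv:2402.03210, 2024.

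\bibitem[Rodomanov et~al.(2024b)]{rjs24}
A.~Rodomanov, X.~Jiang, and S.~Stich. Universality of AdaGrad stepsizes for
stochastic optimization: Inexact oracle, acceleration and variance reduction.
arXiv:2406.06398, 2024.

\bibitem[Wang and Abernethy(2018)]{wa18}
J.-K. Wang and J.~Abernethy. Acceleration through optimistic no-regret dynamics.
\emph{NeurIPS}, 2018.

\bibitem[Wang and Yurtsever(2026)]{wy26}
Z.~Wang and A.~Yurtsever. Universal adaptive proximal gradient methods via
gradient mapping accumulation. arXiv:2605.05944, 2026.

\bibitem[Yan et~al.(2025)]{yzz25}
Y.-H. Yan, P.~Zhao, and Z.-H. Zhou. Optimistic online-to-batch conversions for
accelerated convergence and universality. \emph{NeurIPS}, 2025. arXiv:2511.06597.

\bibitem[Zinkevich(2003)]{zin03}
M.~Zinkevich. Online convex programming and generalized infinitesimal gradient
ascent. \emph{ICML}, 2003.

\end{thebibliography}
\end{document}
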